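\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand\R{\mathbb{R}}
\newcommand\Q{\mathbb{Q}}
\newcommand\Z{\mathbb{Z}}
\newcommand\A{\mathbb{A}}
\newcommand\G{\mathbf{G}}
\newcommand\I{\mathbf{1}}
\newcommand\Spin{\mathrm{Spin}}
\newcommand\dist{\operatorname{dist}}
\newcommand\Lloc{L^2_{\mathrm{loc}}}
\renewcommand\phi{\varphi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\title{On Cyclical Monotonicity along the Orbits of Rational Isometries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

This article takes up a question suggested by the examples of Beiglb\"ock, L\'eonard and Schachermayer \cite{BLS}. Ambrosio and Pratelli \cite{AP} had found a transport plan which is cyclically monotone but not optimal. In \cite{BLS} their construction is developed into a dual optimizer with a singular part, and into a duality gap which survives a relaxation of the dual problem. In all these examples mass may move only along the orbits of an irrational rotation of the circle. The trouble appears to be that one cannot choose a base point in each orbit in a measurable way. We ask whether this really is the reason, and replace the circle by a sphere.

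\medskip

Section 2 recalls the elementary theory on a single orbit, discusses earlier work and states the results. We consider the rational isometries $\gamma$ of a sphere, a Euclidean space or a hyperbolic space, and Borel costs which are finite precisely on the pairs $(x,\gamma x)$. The orbits are countable and dense, and base points cannot be chosen measurably. Nevertheless, for absolutely continuous marginals, \emph{every cyclically monotone plan of finite cost has Borel potentials and is optimal, unless the space is one-dimensional or the Euclidean plane}. No continuity or growth condition is imposed on the cost.

\medskip

Sections 3 and 4 contain the proof. Section 3 shows that, for two commuting actions with spectral gap, every measurable metric on the orbits becomes square integrable after a change of base points. Section 4 combines this with a geometric argument to construct the potentials.

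\medskip

Section 5 gives counterexamples. The statement fails in the exceptional spaces. It also fails for the Bernoulli shift of every countably infinite group, including the groups with property (T).

\section{The case of a single orbit}

Let $O$ be a countable set and $w:O\times O\to\R$. We say that $w$ has \emph{no negative cycles} if
\begin{equation}\label{cyc}
\sum_{i=1}^k w(x_i,x_{i+1})\ge 0\qquad\text{whenever } x_{k+1}=x_1 .
\end{equation}
In this case let $d(x,y)$ be the infimum of the total weights of the finite chains from $x$ to $y$, the empty chain being allowed. Then $d(x,x)=0$ and
\begin{equation}\label{tri}
-w(y,x)\le d(x,y)\le w(x,y),\qquad d(x,z)\le d(x,y)+d(y,z).
\end{equation}
For any base point $o\in O$ the function $u=d(o,\cdot)$ therefore satisfies
\begin{equation}\label{pot}
u(y)-u(x)\le w(x,y).
\end{equation}
This is the construction of potentials used by Rockafellar \cite{Ro} and R\"uschendorf \cite{Ru}.

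Now let $\mu,\nu$ be probability measures on a Polish space $X$, and let $c:X\times X\to[0,\infty]$ be Borel. As in \cite{BLS}, $\Pi(\mu,\nu)$ is the set of transport plans, and $P$ and $D$ are the primal and dual values. A plan $\pi$ is \emph{finite} if $\int c\,d\pi<\infty$.

\begin{definition}
A plan $\pi$ is cyclically $c$-monotone if it is concentrated on a Borel set $S$ such that
\[
\sum_{i=1}^k c(x_i,y_i)\le\sum_{i=1}^k c(x_{i+1},y_i)
\]
for all $(x_1,y_1),\dots,(x_k,y_k)\in S$, where $x_{k+1}=x_1$. It is strongly cyclically $c$-monotone if there are Borel functions $\phi,\psi:X\to[-\infty,\infty)$ with $\phi(x)+\psi(y)\le c(x,y)$ everywhere and with equality $\pi$-a.s.
\end{definition}

If $\phi\oplus\psi\le c$, then $\int\phi\oplus\psi\,d\pi$ has the same value for all finite plans $\pi$, and this value is at most $D$ \cite[Lemma 1.1]{BS}. Hence a finite, strongly cyclically monotone plan is optimal. Whether cyclical monotonicity alone suffices is question (CC) of \cite{BLS}. We ask it for all costs with a given set of finiteness.

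\medskip

{\bf (Q)} Is there an ergodic, measure preserving equivalence relation $R$ with countable classes, on a space without atoms, such that cyclical monotonicity implies optimality for \emph{every} Borel cost with $\{c<\infty\}=R$?

\medskip

We have not found this question in the literature. Cyclical monotonicity is known to be sufficient if the marginals are atomic or the cost is continuous \cite{Pr}, and if the cost is finite and lower semi-continuous \cite{ST}. By a theorem of Beiglb\"ock, Goldstern, Maresch and Schachermayer \cite{BGMS}, it is sufficient whenever $\{c=\infty\}$ is the union of a closed set and a $\mu\otimes\nu$-null set. Bianchini and Caravenna \cite{BC} gave a criterion in terms of measurable linear preorders. See \cite{DKW} for a survey. Roughly speaking, these results apply when the classes of points connected by chains of finite cost can be separated measurably, and ergodicity excludes this in (Q). The general Rockafellar theorem of \cite{ASW} does apply, but it makes no assertion about measurability.

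We answer (Q) affirmatively. Let $n\ge1$ and let $M\subseteq\R^{n+1}$ be one of the Riemannian manifolds
\begin{gather*}
\mathbb S^n=\{x_0^2+x_1^2+\dots+x_n^2=1\},\qquad \mathbb E^n=\{x_0=1\},\\
\mathbb H^n=\{-x_0^2+x_1^2+\dots+x_n^2=-1,\ x_0>0\}.
\end{gather*}
Denote its volume measure by $\lambda$. Every isometry of $M$ is the restriction of a unique linear map. Let $\Gamma$ be the countable group of isometries with rational matrix, and put
\[
R=\{(x,\gamma x):x\in M,\ \gamma\in\Gamma\}.
\]
For the sphere, $\Gamma=O(n+1,\Q)$. Every isometry is a product of reflections, and every reflection is a limit of rational ones. So $\Gamma$ is dense in the isometry group and acts ergodically.

\begin{theorem}\label{main}
The following are equivalent.
\begin{enumerate}
\item[(i)] $M$ is $\mathbb S^n$ or $\mathbb H^n$ with $n\ge2$, or $\mathbb E^n$ with $n\ge3$.
\item[(ii)] For all probability measures $\mu,\nu\ll\lambda$ and every Borel cost $c:M\times M\to[0,\infty]$ with $\{c<\infty\}=R$, each finite cyclically $c$-monotone plan in $\Pi(\mu,\nu)$ is strongly cyclically $c$-monotone.
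\item[(iii)] For all such $\mu,\nu$ and $c$, each finite cyclically $c$-monotone plan is optimal.
\end{enumerate}
\end{theorem}

The theorem rests on the fact that the inequalities \eqref{pot} have a measurable solution as soon as they have any solution.

\begin{theorem}\label{potential}
Assume (i). Let $w:R\to\R$ be Borel, with no negative cycles in any orbit. Then there are a Borel function $u:M\to\R$ and a $\Gamma$-invariant conull Borel set $Z$ such that \eqref{pot} holds for all $(x,y)\in R$ with $x\in Z$.
\end{theorem}

The spaces in (i) are those whose isometry group is not solvable, that is, the spaces of the Banach--Tarski paradox. Spectral gap has been used there before to obtain measurable solutions of combinatorial problems, notably by Grabowski, M\'ath\'e and Pikhurko \cite{GMP}. If equality always holds in \eqref{cyc}, then $w$ is a cocycle and Theorem \ref{potential} says that it is a coboundary. This special case belongs to the theory of cocycle superrigidity. The closest work known to us is that of Gaboriau, Ioana and Tucker-Drob \cite{GIT} on left-right translation actions.

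However, spectral gap and the vanishing of cohomology do not suffice for inequalities. The Bernoulli shift of $SL_3(\Z)$ has a spectral gap, and all its real cocycles are coboundaries \cite[Theorem 9.1.1]{Zi}. Yet it is covered by the next result.

\begin{theorem}\label{bernoulli}
Let a countably infinite group $\Delta$ act by shifts on $X=[0,1]^\Delta$, with product Lebesgue measure $m$. There is a Borel cost $c\ge0$, finite precisely on the orbit relation, for which the identity plan in $\Pi(m,m)$ is finite and cyclically $c$-monotone, but not optimal.
\end{theorem}

\section{Integrability for commuting actions}

In this section groups are locally compact and second countable. They act in a Borel and measure preserving way on a standard probability space $(\Omega,m)$. For a probability measure $\alpha$ on such a group $A$ put
\[
Q_\alpha f(\omega)=\int f(a\omega)\,d\alpha(a),
\]
and let $\|\alpha\|_0$ be the norm of $Q_\alpha$ on the space $L^2_0$ of functions of mean zero. The action has a \emph{spectral gap} if $\|\alpha\|_0<1$ for some $\alpha$. Equivalently, $L^2_0$ has no almost invariant vectors \cite[Appendix G.4]{BHV}. By taking convolutions one can then make $\alpha$ symmetric and $\|\alpha\|_0$ arbitrarily small. Note that conditioning $\alpha$ on a set of measure at least $1-\eps$ changes $\|\alpha\|_0$ by at most $2\eps$.

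\begin{lemma}\label{poincare}
Suppose that $\|\alpha\|_0<1$, and let $f,f_j:\Omega\to\R$ be Borel.
\begin{enumerate}
\item[(a)] If $f\circ a-f\in L^2$ for $\alpha$-a.e.\ $a$, then $f\in L^2$.
\item[(b)] If $f_j\circ a-f_j$ converges a.s.\ to a finite limit for every $a$, then there are constants $c_j$ such that a subsequence of $(f_j-c_j)$ converges a.s.\ to a finite limit.
\end{enumerate}
\end{lemma}

\begin{proof}
If $g$ is bounded with mean $\bar g$, then $(1-\|\alpha\|_0)\|g-\bar g\|_2\le\|g-Q_\alpha g\|_2$. If $0$ is a median of $g$, then also $\|g\|_2^2\le3\|g-\bar g\|_2^2$. Applying this to truncations, we get for every real-valued $g$ with median $0$ and every $N>0$
\begin{equation}\label{P}
\int(|g|\wedge N)^2\,dm\le C_\alpha\iint\big(|g(a\omega)-g(\omega)|\wedge2N\big)^2\,dm(\omega)\,d\alpha(a).
\end{equation}
For (a), condition $\alpha$ on a set of measure close to one on which $\|f\circ a-f\|_2$ is bounded. Subtract a median from $f$ and let $N\to\infty$ in \eqref{P}.

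For (b), apply \eqref{P} with $N=1$ to $f_j-f_k$ minus a median. The right side tends to zero as $j,k\to\infty$. Hence $f_j(\omega)-f_j(\omega')$ is Cauchy in $m\otimes m$-probability. Pass to an a.s.\ convergent subsequence and take $c_j=f_j(\omega')$ for a typical $\omega'$.
\end{proof}

\begin{proposition}\label{integrable}
Let $H=A\times B$ act on $(\Omega,m)$, and suppose that both $A$ and $B$ act with a spectral gap. Let $R$ be a Borel equivalence relation on a Polish space $M$, and let $\rho:R\to[0,\infty)$ be Borel and a pseudometric on each class. Let $r_0:\Omega\to M$ be a Borel map sending each $H$-orbit into one class. Then there is a Borel map $r:\Omega\to M$, with $(r(\omega),r_0(\omega))\in R$ for all $\omega$, such that
\[
\int\rho\big(r(\omega),r(h\omega)\big)^2\,dm(\omega)<\infty\qquad\text{for every }h\in H.
\]
\end{proposition}

Using the gap of one factor to control a commuting factor is an idea from \cite{Po} and \cite{GIT}. The correction step below is in the spirit of the local testing argument for square complexes in \cite{DELLM}. We repeat it on a geometric sequence of scales.

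\begin{proof}
All maps $r$ in this proof are Borel and pointwise $R$-equivalent to $r_0$. Put $\delta=10^{-6}$ and
\[
D_h(r,t)=\{\omega:\rho(r(\omega),r(h\omega))>t\}.
\]
Start with symmetric probability measures $\alpha$ on $A$ and $\beta$ on $B$ with $\|\alpha\|_0,\|\beta\|_0\le\delta/3$. For large $t_0$, the symmetric set $\{h:m(D_h(r_0,t_0))\le\delta/100\}$ has measure at least $1-\delta/3$ for both. After conditioning on it, $\alpha$ and $\beta$ are still symmetric, and
\begin{equation}\label{start}
\|\alpha\|_0,\|\beta\|_0\le\delta,\qquad m(D_h(r_0,t_0))\le\delta/100\quad\text{for $(\alpha+\beta)$-a.e.\ }h.
\end{equation}
Define $e(r,t)=\int m(D_h(r,t))\,d(\alpha+\beta)(h)$.

\medskip\noindent
{\it Claim: If $m(D_h(r,t))\le\delta$ for $(\alpha+\beta)$-a.e.\ $h$, then there is a map $r'$ with}
\[
m\{r'\ne r\}\le4e(r,t),\qquad e(r',12t)\le e(r,t)/1000.
\]

Write $D_h=D_h(r,t)$, $e=e(r,t)$ and $|\omega,\omega'|=\rho(r(\omega),r(\omega'))$. The set
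\[
W=\big\{\omega:(\alpha+\beta)\{h:\omega\in D_h\}>\tfrac14\big\}
\]
satisfies $m(W)\le4e\le8\delta$. We shall change $r$ only on $W$. Let $\omega,a,b,b_0$ be independent with laws $m,\alpha,\beta,\beta$.

\medskip\noindent{\bf Step 1: Pairs outside $W$.}
Call a pair $(\omega,\omega')$ \emph{defective} if both points lie outside $W$ and $|\omega,\omega'|>3t$. Suppose that $(\omega,a\omega)$ is defective. For every $b$, one of the three steps of the path
\[
\omega,\quad b\omega,\quad ab\omega=ba\omega,\quad a\omega
\]
is longer than $t$. So $\omega\in D_b$, or $b\omega\in D_a$, or $a\omega\in D_b$. The first and the third alternative each have $\beta$-measure at most $\frac14$. Hence $Q_\beta\I_{D_a}(\omega)\ge\frac12$. On the other hand
\[
m\{Q_\beta\I_{D_a}\ge\tfrac12\}\le4\|Q_\beta\I_{D_a}\|_2^2\le4\big(m(D_a)^2+\delta^2m(D_a)\big)\le8\delta\,m(D_a).
\]
The same holds with $A$ and $B$ interchanged. Therefore
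\begin{equation}\label{defect}
\mathbb P[(\omega,a\omega)\text{ is defective}]+\mathbb P[(\omega,b\omega)\text{ is defective}]\le8\delta e.
\end{equation}

\medskip\noindent{\bf Step 2: The neighbours of a point of $W$.}
For each of the operators $Q=Q_\alpha$, $Q_\beta$, $Q_\alpha Q_\beta$ we have
\begin{equation}\label{mix}
\langle\I_W,Q\I_W\rangle\le m(W)^2+\delta\,m(W)\le36\delta e.
\end{equation}
Call $(\omega,a,b)$ \emph{bad} if $\omega\in W$ and, in addition, one of the points $a\omega,b\omega,ab\omega$ lies in $W$ or one of the pairs $(a\omega,ba\omega)$, $(b\omega,ab\omega)$ is defective. The laws of $(a\omega,b)$ and $(b\omega,a)$ are $m\otimes\beta$ and $m\otimes\alpha$. So \eqref{defect} and \eqref{mix} give
\[
\mathbb P[(\omega,a,b)\text{ is bad}]\le(3\cdot36+8)\delta e=116\,\delta e.
\]
If $\omega\in W$ and $(\omega,a,b)$ is not bad, then $a\omega,b\omega\notin W$ and $|a\omega,b\omega|\le6t$.

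\medskip\noindent{\bf Step 3: The correction.}
Put $r'(\omega)=r(b_0\omega)$ on $W$, and $r'=r$ elsewhere. Let $\omega\in W$. If $(\omega,a,b_0)$ is not bad, then
\[
\rho(r'(\omega),r'(a\omega))=|b_0\omega,a\omega|\le6t.
\]
If $(\omega,a,b)$ is not bad either, then
\[
\rho(r'(\omega),r'(b\omega))\le|b_0\omega,a\omega|+|a\omega,b\omega|\le12t.
\]
Thus the pairs whose first point lies in $W$ contribute at most $3\cdot116\,\delta e$ to the expectation of $e(r',12t)$ over $b_0$. By the symmetry of $\alpha$ and $\beta$, the same bound holds for the pairs whose second point lies in $W$. Together with \eqref{defect}, this bounds the expectation by $704\,\delta e\le e/1000$. A suitable choice of $b_0$ proves the claim.

\medskip

We now apply the claim repeatedly, starting from $(r_0,t_0)$. Put $t_k=12^kt_0$ and $e_0=e(r_0,t_0)\le\delta/50$. We obtain maps $r_k$ with
\[
e(r_k,t_k)\le1000^{-k}e_0,\qquad m\{r_{k+1}\ne r_k\}\le4\cdot1000^{-k}e_0.
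\]
The hypothesis of the claim persists. Indeed $m\{r_k\ne r_0\}\le5e_0\le\delta/10$, so \eqref{start} gives $m(D_h(r_k,t_k))\le\delta/100+2\delta/10$ for a.e.\ $h$.

By the Borel--Cantelli lemma, $r_k(\omega)$ is a.s.\ eventually constant. Let $r(\omega)$ be this value, and let $r=r_0$ on the exceptional set. Then $m\{r\ne r_k\}\le5\cdot1000^{-k}e_0$, and hence
\[
e(r,12^kt_0)\le21\cdot1000^{-k}e_0.
\]
As $12^2<1000$, the function $f_h(\omega)=\rho(r(\omega),r(h\omega))$ lies in $L^2$ for $(\alpha+\beta)$-a.e.\ $h$. For arbitrary $a\in A$ we have
\[
|f_a\circ b-f_a|\le f_b+f_b\circ a,
\]
so $f_a\in L^2$ by Lemma \ref{poincare}(a), applied to $\beta$. Likewise $f_b\in L^2$ for every $b\in B$. Finally $f_{ab}\le f_b+f_a\circ b$.
\end{proof}

\section{The construction of the potentials}

Throughout this section $M$ satisfies condition (i) of Theorem \ref{main}. The condition is used only through the following proposition.

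\begin{proposition}\label{rigid}
\begin{enumerate}
\item[(a)] Let $\rho:R\to[0,\infty)$ be Borel and a pseudometric on each orbit. There is a Borel map $s:M\to M$ with $s(x)\in\Gamma x$ such that $x\mapsto\rho(s(x),s(\gamma x))$ lies in $\Lloc(M)$ for every $\gamma\in\Gamma$.
\item[(b)] Let $v_j:M\to\R$ be Borel, and suppose that $v_j\circ\gamma-v_j$ converges a.e.\ to a finite limit for every $\gamma\in\Gamma$. Then there is a Borel function $v:M\to\R$ such that these limits equal $v\circ\gamma-v$ a.e.
\end{enumerate}
\end{proposition}

It is proved at the end of the section. We first deduce Theorem \ref{potential} from it. Call $f:\Gamma\times M\to\R$ \emph{subadditive} if
\[
f(\gamma\gamma',x)\le f(\gamma,\gamma'x)+f(\gamma',x)\qquad\text{for all }\gamma,\gamma'\in\Gamma,\ x\in M.
\]
Call $z\in M$ a \emph{simple fixed point} of $\gamma$ if $\gamma z=z$ and $1$ is a simple eigenvalue of the matrix $\gamma$.

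\begin{lemma}\label{reverse}
If $f$ is subadditive and $z$ is a simple fixed point of $\gamma\in\Gamma$, then $f(\gamma,z)\ge0$.
\end{lemma}

\begin{proof}
The line $\R z=\ker(\gamma-1)$ is defined over $\Q$. So is the tangent space $V$ of $M$ at $z$, which is $z^\perp$ for $\mathbb S^n$ and $\mathbb H^n$, and $\{x_0=0\}$ for $\mathbb E^n$. The space $V$ is a $\gamma$-invariant complement of $\R z$, on which $\gamma$ preserves a positive definite rational form.

We use the classical fact that an orthogonal map is conjugate to its inverse \cite{Wo}. Decompose the rational points of $V$ orthogonally into cyclic subspaces $\operatorname{span}_\Q\{\gamma^kv:k\in\Z\}$, and set $\tau(\gamma^kv)=\gamma^{-k}v$ on each of them. This is a well-defined isometry, because $\langle\gamma^kv,\gamma^lv\rangle$ depends only on $|k-l|$ and the form is definite. Setting $\tau z=z$, we obtain $\tau\in\Gamma$ with $\tau\gamma\tau^{-1}=\gamma^{-1}$.

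On the stabilizer of $z$, the function $F=f(\cdot,z)$ satisfies $F(gg')\le F(g)+F(g')$. Hence, for all $k\ge1$,
\[
0\le F(1)=F(\gamma^k\tau\gamma^k\tau^{-1})\le2kF(\gamma)+F(\tau)+F(\tau^{-1}).
\]
Let $k\to\infty$.
\end{proof}

The next lemma allows us to close up a path of any length by one further step, taken from a fixed finite set, after a small displacement of the starting point.

\begin{lemma}\label{closing}
Let $K\subseteq M$ be compact and $\eta>0$. There is a finite set $N\subseteq\Gamma$ with the following property. If $\gamma\in\Gamma$ and $x,\gamma x\in K$, then, for some $t\in N$, the isometry $t\gamma$ has a simple fixed point $z$ with $\dist(z,x)<\eta$.
\end{lemma}

\begin{proof}
Let $\iota_x$ be the point reflection of $M$ at $x$. Its matrix has the simple eigenvalue $1$, with eigenvector $x$, and its other eigenvalues equal $-1$. Simple eigenvalues and their eigenlines vary continuously, and $K$ is compact. So there is an open neighbourhood $U$ of the identity in the isometry group such that, for $g\in U$ and $x\in K$, the matrix $g\iota_x$ has a simple positive eigenvalue with an eigenvector $z\in M$ satisfying $\dist(z,x)<\eta$. A ray from the origin meets $M$ at most once, so this eigenvalue is $1$.

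The isometries $\iota_x\gamma^{-1}$ with $x,\gamma x\in K$ lie in a compact set. Since $\Gamma$ is dense, finitely many sets $U^{-1}t$ with $t\in\Gamma$ cover it. If $\iota_x\gamma^{-1}\in U^{-1}t$, then $t\gamma\in U\iota_x$, as required.
\end{proof}

\begin{lemma}\label{approx}
Let $f$ be subadditive and continuous in $x$. Let $F\subseteq\Gamma$ be finite, $K\subseteq M$ compact and $\eps>0$. There is a bounded Borel function $u$ on $M$ such that
\[
u(\gamma x)-u(x)\le f(\gamma,x)+\eps\qquad\text{whenever }\gamma\in F\text{ and }x,\gamma x\in K.
\]
\end{lemma}

\begin{proof}
Choose $\eta\in(0,1)$ such that $|f(\gamma,x)-f(\gamma,z)|\le\eps$ for $\gamma\in F$, $x\in K$ and $\dist(x,z)<\eta$. Take $N$ from Lemma \ref{closing} and put
\[
C=\max\{|f(t,z)|:t\in N,\ \dist(z,K)\le1\}.
\]
Consider a path $x_0,\dots,x_L$ in $K$ with $x_i=\gamma_ix_{i-1}$ and $\gamma_i\in F$. Let $\gamma=\gamma_L\cdots\gamma_1$. Choose $t\in N$ and a simple fixed point $z_0$ of $t\gamma$ with $\dist(z_0,x_0)<\eta$. The points $z_i=\gamma_iz_{i-1}$ satisfy $\dist(z_i,x_i)<\eta$. By Lemma \ref{reverse},
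\[
0\le f(t\gamma,z_0)\le f(t,z_L)+\sum_{i=1}^Lf(\gamma_i,z_{i-1})\le C+\sum_{i=1}^L\big(f(\gamma_i,x_{i-1})+\eps\big).
\]
For $x\in K$ let $u(x)$ be the infimum of the last sum over the countably many such paths ending at $x$, including the empty one. Put $u=0$ off $K$. Then $u$ is Borel and $-C\le u\le0$. Appending one step to a path gives the required inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{potential}]
Define $d$ on each orbit as in Section 2. It is Borel on $R$, because $\Gamma$ is countable. By \eqref{tri},
\[
\rho(x,y)=\max\{d(x,y),d(y,x)\}
\]
is a pseudometric on each orbit, and $|d|\le\rho$. Take $s$ from Proposition \ref{rigid}(a). Then
\[
f(\gamma,x)=d(s(x),s(\gamma x))
\]
is subadditive, and $f(\gamma,\cdot)\in\Lloc$. Let $f_k(\gamma,x)$ be the average of $f(\gamma,\cdot)$ over the ball of radius $1/k$ around $x$. Since $\Gamma$ acts by isometries, $f_k$ is again subadditive. It is continuous in $x$, and $f_k(\gamma,\cdot)\to f(\gamma,\cdot)$ in $\Lloc$.

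Let $F_k$ be finite symmetric sets increasing to $\Gamma$, and let $K_k$ be the closed ball of radius $k$ around a fixed point. Lemma \ref{approx}, applied to $f_k,F_k,K_k$ and $\eps=1/k$, yields bounded functions $u_k$. Fix $\gamma$ and a compact set. For large $k$ we have on this set
\begin{equation}\label{twosided}
-f_k(\gamma^{-1},\gamma x)-\tfrac1k\le u_k(\gamma x)-u_k(x)\le f_k(\gamma,x)+\tfrac1k.
\end{equation}
So $(u_k\circ\gamma-u_k)_k$ is bounded in $L^2(K_i)$ for each of the countably many pairs $(\gamma,i)$. Apply Mazur's lemma in a suitably weighted Hilbert sum of these spaces. We obtain $v_j\in\operatorname{conv}(u_j,u_{j+1},\dots)$ such that $v_j\circ\gamma-v_j$ converges in $\Lloc$ and a.e., for every $\gamma$. By \eqref{twosided} the limit is at most $f(\gamma,\cdot)$. Proposition \ref{rigid}(b) now provides a Borel function $v$ and an invariant conull Borel set $Z$ with
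\begin{equation}\label{v}
v(y)-v(x)\le d(s(x),s(y))\qquad\text{for }(x,y)\in R,\ x\in Z.
\end{equation}

It remains to remove $s$. For $y\in Z$ put
\[
u(y)=\inf_{x\in\Gamma y}\big(v(x)+d(s(x),y)\big),
\]
and put $u=0$ off $Z$. By \eqref{v} and \eqref{tri} we have $u(y)\ge v(y)-d(y,s(y))$ on $Z$, so $u$ is real-valued. It is Borel, and for $y,y'\in Z$ in the same orbit
\[
u(y')\le u(y)+d(y,y')\le u(y)+w(y,y').\qedhere
\]
\end{proof}

We pass to transport plans by means of a sandwich statement. For costs which are finite $\mu\otimes\nu$-a.e., such a statement was proved in \cite[Proposition 3.6]{BS}.

\begin{proposition}\label{sandwich}
Let $c$ be a Borel cost with $\{c<\infty\}=R$. Let $S\subseteq R$ and $\underline c:S\to\R$ be Borel, and suppose that
\[
\sum_{i=1}^k\underline c(x_i,y_i)\le\sum_{i=1}^kc(x_{i+1},y_i)\qquad\text{for all }(x_i,y_i)\in S,\text{ where }x_{k+1}=x_1.
\]
Then there are Borel functions $\phi,\psi:M\to[-\infty,\infty)$ and a conull set $Z$ such that $\phi\oplus\psi\le c$ everywhere and $\phi\oplus\psi\ge\underline c$ on $S\cap(Z\times Z)$.
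\end{proposition}

\begin{proof}
The first projection $X_0$ of $S$ is Borel, as $\Gamma$ is countable. For $x,x'\in X_0$ in the same orbit let
\[
w(x,x')=\inf\{c(x',y)-\underline c(x,y):(x,y)\in S\}.
\]
The hypothesis for $k=2$ shows that $w$ is finite, and for general $k$ that it has no negative cycles. Choose a Borel map $p:\Gamma X_0\to X_0$ which preserves orbits and is the identity on $X_0$. Extend $w$ by $w(x,x')=w(p(x),p(x'))$, and by zero on the orbits which miss $X_0$. Take $u$ and $Z$ from Theorem \ref{potential}. Put
\[
\phi=u\ \text{ on }X_0\cap Z,\qquad \psi(y)=\inf_{x'\in X_0\cap\Gamma y}\big(c(x',y)-u(x')\big)\ \text{ for }y\in\Gamma X_0\cap Z,
\]
and let both functions be $-\infty$ elsewhere. Clearly $\phi\oplus\psi\le c$. If $(x,y)\in S$ and $x\in Z$, then $u(x')-u(x)\le c(x',y)-\underline c(x,y)$ for all $x'\in X_0\cap\Gamma y$. This says that $\psi(y)\ge\underline c(x,y)-\phi(x)$.
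\end{proof}

Taking $\underline c=c$ on a cyclically monotone set which carries the given plan proves (i)$\Rightarrow$(ii) in Theorem \ref{main}. The implication (ii)$\Rightarrow$(iii) was noted in Section 2. The method of \cite{BS} also excludes a duality gap such as the one in \cite[Section 4]{BLS}.

\begin{corollary}
Assume (i). Let $\mu,\nu,c$ be as in (ii), and let $\pi$ be a finite plan. Then $P=D=\int\phi\oplus\psi\,d\pi$ for some Borel functions with $\phi\oplus\psi\le c$.
\end{corollary}

\begin{proof}
By \cite[Proposition 3.2]{BS}, which holds for every Borel cost, there is $g\ge0$ with $\int g\,d\pi=\int c\,d\pi-P$ such that $\underline c=c-g$ satisfies the hypothesis of Proposition \ref{sandwich} on $S=R\cap\{g<\infty\}$. The resulting pair satisfies $P\le\int\phi\oplus\psi\,d\pi\le D\le P$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{rigid}]
The two commuting actions needed for Proposition \ref{integrable} come from different primes. We write $\A=\R\times\A_f$ for the adeles of $\Q$, and use three published results.
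\begin{itemize}
\item If $\G$ is a connected linear algebraic $\Q$-group without non-trivial characters, then $\G(\Q)$ is a lattice in $\G(\A)$ \cite[Theorem 5.5]{PR}.
\item \emph{Property $(\tau)$.} Let $\mathbf S$ be a simply connected, absolutely almost simple group over a number field $F$, and let $v$ be a finite place with $\mathbf S(F_v)$ non-compact. Then $\mathbf S(F_v)$ acts on $\mathbf S(F)\backslash\mathbf S(\A_F)$ with a spectral gap. See \cite[Th\'eor\`eme 3.1]{Cl} and \cite[Theorem 4.1 and \S4.3]{EMMV}.
\item Let $SL_2(\Q_p)$ act on $\Q_p^3$ as on binary quadratic forms. The pair $(\Q_p^3\rtimes SL_2(\Q_p),\Q_p^3)$ has property (T) \cite[Section 1.5]{BHV}. Thus almost invariant unit vectors of a unitary representation are asymptotically close to $\Q_p^3$-invariant vectors.
\end{itemize}

\noindent{\bf Step 1: The space $\Omega$.}
For $\mathbb S^n$ and $\mathbb H^n$ let $q=\pm x_0^2+x_1^2+\dots+x_n^2$ be the defining form, and let $\G=\Spin_q$. For $\mathbb E^n$ let $q=x_1^2+\dots+x_n^2$, and let $\G$ be the semidirect product of the translation group with $\Spin_q$. Condition (i) says precisely that $q$ has at least three variables. The group $\G(\R)$ acts transitively on $M$ by isometries, with compact stabilizers, and $\G(\Q)$ acts through elements of $\Gamma$. Put $H=\G(\A_f)$ and
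\[
\Omega=\G(\Q)\backslash(M\times H),
\]
and write $[x,h]$ for the class of $(x,h)$.

The space $\Omega$ is the quotient of $\G(\Q)\backslash\G(\A)$ by a compact subgroup of $\G(\R)$. Let $m$ be the image of the invariant probability measure. A Borel subset of $\Omega$ is null if and only if its preimage in $M\times H$ is null, and functions in $L^2(m)$ lift to locally square integrable functions. The group $H$ acts by $k[x,h]=[x,hk^{-1}]$ and preserves $m$. The first coordinate of a Borel section of $M\times H\to\Omega$ gives a Borel map $r_0:\Omega\to M$ with $r_0[x,h]\in\Gamma x$.

Conjugation by $\gamma\in\Gamma$ lifts to a $\Q$-automorphism $\theta_\gamma$ of $\G$, since rational orthogonal maps act on the Clifford algebra of $q$. Hence
\[
\tilde\gamma[x,h]=[\gamma x,\theta_\gamma(h)]
\]
is a well-defined transformation of $\Omega$, and $\tilde\gamma(k\omega)=\theta_\gamma(k)\tilde\gamma\omega$. It preserves $m$, because it is induced by $\theta_\gamma$ followed by a right translation of $\G(\Q)\backslash\G(\A)$.

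\medskip\noindent{\bf Step 2: Spectral gap.}
Let $p$ be $5$ or $13$. We show that $\G(\Q_p)$ has a spectral gap on $\G(\Q)\backslash\G(\A)$, and hence on $\Omega$. As $-1$ is a square in $\Q_p$, the group $\Spin_q$ is split over $\Q_p$.

Let first $\G=\Spin_q$. Property $(\tau)$ applies directly unless $q$ has four variables. For the sum of four squares, $\Spin_q$ is the product of two copies of the spin group in three variables, and we take the product of two measures with $\|\alpha\|_0<1$. For $\mathbb H^3$ it is the restriction of scalars of $SL_2$ from $F=\Q(i)$, and we use a place of $F$ above $p$.

In the Euclidean case, the functions invariant under the translations $\A^n$ form the space $L^2(\Spin_q(\Q)\backslash\Spin_q(\A))$, which has just been treated. Let $\mathcal H$ be their orthogonal complement. Since $\Q^n+\Q_p^n$ is dense in $\A^n$, every $\Q_p^n$-invariant function is $\A^n$-invariant. So $\mathcal H$ has no non-zero $\Q_p^n$-invariant vector. Each three-dimensional coordinate subspace of $\Q_p^n$, together with its spin group, is a pair as in the third result above. Almost invariant unit vectors in $\mathcal H$ would therefore be uniformly almost invariant under these finitely many subspaces, and so under their sum $\Q_p^n$. This would produce a non-zero invariant vector, which is impossible.

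Consequently $H=A\times B$, where $A=\G(\Q_5)$ and $B\supseteq\G(\Q_{13})$ is the restricted product over the other primes, and both factors have a spectral gap on $\Omega$.

\medskip\noindent{\bf Step 3: Proof of (a).}
Take $r$ from Proposition \ref{integrable}. Then $r[x,h]\in\Gamma x$, and $f_k(\omega)=\rho(r(\omega),r(k\omega))$ lies in $L^2$ for all $k\in H$. For $\gamma\in\Gamma$, the function $g(\omega)=\rho(r(\omega),r(\tilde\gamma\omega))$ satisfies
\[
|g\circ a-g|\le f_a+f_{\theta_\gamma(a)}\circ\tilde\gamma,\qquad a\in A.
\]
So $g\in L^2$ by Lemma \ref{poincare}(a). It follows that $\rho(r(\omega),r(k\tilde\gamma\omega))$ lies in $L^2$ for every $k\in H$.

Lift this function to $M\times H$. For every $k$ and almost every $h$, the function
\begin{equation}\label{lift}
x\mapsto\rho\big(r[x,h],r[\gamma x,h']\big)
\end{equation}
with $h'=\theta_\gamma(h)k^{-1}$ then lies in $\Lloc(M)$. By Fubini's theorem, \eqref{lift} lies in $\Lloc(M)$ for almost every pair $(h,h')$, simultaneously for all $\gamma$. Fix such a pair and put $s(x)=r[x,h]$. Then
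\[
\rho(s(x),s(\gamma x))\le\rho\big(r[x,h],r[\gamma x,h']\big)+\rho\big(r[\gamma x,h],r[\gamma x,h']\big).
\]
The first term is \eqref{lift}. The second is \eqref{lift} for the identity element, evaluated at $\gamma x$. Both lie in $\Lloc(M)$.

\medskip\noindent{\bf Step 4: Proof of (b).}
There is an invariant conull set of points $x$ at which $v_j(y)-v_j(x)$ converges for all $y\in\Gamma x$. So the functions $v_j\circ r_0$ satisfy the hypothesis of Lemma \ref{poincare}(b). Along a subsequence, $v_j\circ r_0-c_j$ converges a.s.\ on $\Omega$. For a.e.\ $x$, the sequence $v_j-c_j$ therefore converges at some point of $\Gamma x$, and hence at $x$. Let $v$ be its limit.
\end{proof}

\section{Two counterexamples}

The first example is that of Ambrosio and Pratelli \cite{AP}. It is extended to the whole orbit relation by taking the positive part of one plus a cocycle, as for the cost $h_+$ in \cite{BLS}.

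\begin{example}\label{amenable}\rm
Let a countable amenable group act ergodically on a standard $\sigma$-finite measure space without atoms, preserving the measure. Let $\mu$ be the normalized restriction of the measure to a set $K$ of finite positive measure. By \cite{CFW}, the orbit relation restricted to a conull Borel set $K_0\subseteq K$ is generated by a single aperiodic, $\mu$-preserving Borel bijection $T$. Put
\[
c(x,T^kx)=(1-k)_+\qquad\text{for }x\in K_0,\ k\in\Z.
\]
Let $c=0$ on the rest of the orbit relation and $c=\infty$ off it. Along a cycle of $L$ steps in one $T$-orbit the exponents $k_i$ add up to zero, so $\sum(1-k_i)_+\ge L$. Hence the identity plan in $\Pi(\mu,\mu)$ is cyclically $c$-monotone. It has cost $1$, while the plan induced by $T$ has cost $0$.
\end{example}

If $M$ is one-dimensional or the Euclidean plane, then $\Gamma$ is solvable. So Example \ref{amenable} proves (iii)$\Rightarrow$(i) and completes the proof of Theorem \ref{main}. It also proves Theorem \ref{bernoulli} for amenable groups.

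For the other groups we create cheap pairs at random. Cycles are counted by means of the norm of a convolution operator, as is done in percolation theory \cite{PS}.

\begin{proof}[Proof of Theorem \ref{bernoulli}]
Let $\Delta$ be non-amenable. We work on the conull invariant set where the action is free, and put $c=0$ on the other orbits. For a function $\theta$ on $\Delta$, let $\|\theta\|$ be its norm as a convolution operator on $\ell^2(\Delta)$.

\medskip\noindent{\bf Step 1: Balancing marginals at bounded cost.}
The shift has a spectral gap (see \cite{KT}). So there are a finite set $F\subseteq\Delta$ and a constant $C$ with
\[
\min\{m(E),1-m(E)\}\le C\sum_{a\in F}m(aE\,\triangle\,E)
\]
for all Borel sets $E$. Integration over level sets gives
\[
\inf_{t\in\R}\|f-t\|_1\le C\sum_{a\in F}\|f\circ a-f\|_1,\qquad f\in L^1(m).
\]
Let $|b|\le1$ and $\int b\,dm=0$. By the Hahn--Banach theorem there are functions $J_a$ with $|J_a|\le C$ such that
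\[
\int bf\,dm=\sum_{a\in F}\int J_a\,(f\circ a-f)\,dm,\qquad f\in L^1(m).
\]
Let $\sigma_b$ be the measure which, for each $a\in F$, puts mass $J_a^+(x)\,dm(x)$ on the pairs $(x,ax)$ and mass $J_a^-(x)\,dm(x)$ on the pairs $(ax,x)$. Its marginals have bounded densities, and the second minus the first equals $b\,m$.

Choose $\ell:\Delta\to[0,\infty)$ with $\ell(1)=0$, $\ell(g)=\ell(g^{-1})$ and $\sum_{g\ne1}e^{-\ell(g)}\le\frac14$. Put $L=C\sum_{a\in F}\ell(a)$ and fix $\kappa>16L$.

\medskip\noindent{\bf Step 2: Random cheap pairs.}
By Kesten's criterion \cite[Appendix G.4]{BHV}, there is a finitely supported probability measure $\theta$ on $\Delta$ with $\|\theta\|\le e^{-\kappa}/8$. After a translation we may assume that $\theta(1)=0$. Split the coordinate of $x$ at the identity into independent uniform variables $U_g(x)$, $g\in\Delta$. Call the pair $(x,gx)$ \emph{marked} if $U_g(x)<\theta(g)/8$. For a random point $x$, distinct ordered pairs $(hx,ghx)$ are then marked independently.

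Let $w_0(x,gx)=-\kappa$ on the marked pairs and $w_0(x,gx)=\ell(g)$ on the others. For $g\ne1$ the expectation of $e^{-w_0(x,gx)}$ is at most
\[
\zeta(g):=e^{-\ell(g)}+\tfrac18e^\kappa\theta(g).
\]
With $\zeta(1)=0$ we have $\|\zeta\|\le\frac14+\frac1{64}\le\frac12$. Consider the simple cycles which start at $x$ with a marked pair and have negative $w_0$-weight. The indicator of negative weight is at most $e^{-\text{weight}}$, and the steps of a simple cycle are distinct pairs. So the expected number of these cycles is at most
\[
\sum_{k\ge1}\big(\zeta^{*k}*\tfrac18e^\kappa\theta\big)(1)\le\sum_{k\ge1}2^{-k}\cdot\tfrac1{64}=\tfrac1{64}.
\]

Discard every marked pair which lies on a simple cycle of negative $w_0$-weight. Discard also every marked pair which has the same first point, or the same second point, as another marked pair. The expected number of marked pairs starting at $x$ is $\frac18$. The first rule removes at most $\frac1{64}$ in expectation, and the second at most $\frac18(\frac18+\frac18)$. The remaining pairs therefore form the graph of a Borel injection $T:E\to X$ with $m(E)\ge\frac1{16}$. It preserves $m$, since it acts piecewise by group elements.

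\medskip\noindent{\bf Step 3: The cost.}
Let $w=-\kappa$ on the graph of $T$, and $w(x,gx)=\ell(g)$ on all other pairs. Then $w\ge w_0$. A simple cycle of negative $w$-weight would have negative $w_0$-weight and contain a pair of $T$, which has been excluded. Every cycle splits into simple ones and loops of weight zero, so $w$ has no negative cycles. Put $c=\kappa+w\ge0$ on the orbit relation and $c=\infty$ off it. The identity plan is cyclically $c$-monotone and has cost $\kappa$.

Apply Step 1 to $b=\I_E-\I_{T(E)}$. The measure
\[
\sigma=(\mathrm{id},T)_\#(m|_E)+\sigma_b
\]
has two equal marginals with bounded density. As $w(x,gx)\le\ell(g)$ for all pairs,
\[
\int w\,d\sigma\le-\kappa/16+L<0.
\]
For small $\eps>0$ we can complete $\eps\sigma$ to a plan in $\Pi(m,m)$ by adding mass on the diagonal. This plan has cost $\kappa+\eps\int w\,d\sigma<\kappa$.
\end{proof}

In particular, the answer to (Q) depends on the action and not only on the group. For $O(3,\Q)$, cyclical monotonicity implies optimality along the orbits on the two-sphere, but not along the orbits of the Bernoulli shift.

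\end{document}
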